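\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}

\title{Spherical spin glasses in deep ReLU networks:\\ Removing the independence assumptions by rank-one collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a deep ReLU network with weights on a sphere is often modelled as a spherical spin glass, under the false assumptions that different paths receive independent inputs and that the ReLU gates are independent of the data. Choromanska, LeCun and Ben Arous (COLT 2015) asked whether a connection can be established without them. We establish one for isotropic high-dimensional inputs and random labels, when the number of samples $N$ is large compared to the input dimension. For every fixed architecture and every temperature, the free energy of the network is an explicit function of that of a mixed spherical spin glass, whose covariance is the arc-cosine kernel whatever the depth. Uniformly over all depths and widths, the minimal hinge loss is $1-(E_\star+o(1))/\sqrt N$, where $E_\star\approx0.7009$ is the ground state energy of this spin glass. With polynomially many samples, this energy can be approached in polynomial time. The reduction to a single spin glass builds on the low-rank bias of optimal escape directions \citep{bantzis2025}.
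\end{abstract}

\section{Introduction}

The training loss of a deep network is a non-convex random function of very many variables, and little is known about such functions in general. Mean-field spin glasses are the main exception. For spherical models, we know the free energy \citep{talagrand2006}, the ground state energy \citep{chensen2017}, the expected number of critical points \citep{auffinger2013}, and the energies reached by large classes of algorithms \citep{subag2021,sellke2024,huang2022}. A rigorous link between the two subjects would let us apply this theory to deep networks.

\subsection{Spin Glass Models of the Loss}

\citet{choromanska2015a} proposed such a link. They rewrite the hinge or absolute loss of a depth $L$ ReLU network as the Hamiltonian of the pure spherical $L$-spin model. This led to an influential picture of the landscape, in which local minima fill a band between the ground state and a threshold energy, and optimization stops near the threshold.

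The derivation relies on several assumptions. Random data and a spherical constraint on the weights are ordinary modelling choices. But the weights are also assumed to be redundant and uniformly spread over the network, the activity of each path is assumed to be independent of the input, and each path is given its own independent input. The last two assumptions fail in an actual network, where the gates are functions of the input and many paths start from the same input coordinate. \citet{choromanska2015b} posed as an open problem whether a connection to spherical spin glasses can be established under milder assumptions, and in particular without these two.

Later work on deep nonlinear networks has kept at least one of them. The partial answer of \citet{kawaguchi2016} still takes the gates to be independent of the data, which reduces the model to a linear network. \citet{baskerville2021} allow general activations under both assumptions. Analyses that keep the true gates treat a single neuron or a single layer \citep{maillard2020,montanari2024,camilli2026}, or use the non-rigorous replica method, as in \citet{abbara2020}, who interpret Rademacher complexities of shallow models as ground state energies. Rigorous multi-layer formulas such as that of \citet{chenxia2021} concern inference of the input of a network with fixed random weights. We know of no earlier exact formula for the landscape considered here.

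\subsection{Low-Rank Bias on the Sphere}

On a sphere of suitable radius the hinge loss is linear in the outputs. The same constrained problem arises in a different context: \citet{bantzis2025} show that its minimizers are the fastest directions of escape from the saddle at the origin. They prove that the deep layers of a minimizer are close to rank one and close to linear. Their argument has two parts. A layer that is far from rank one shrinks the signal, so a telescoping product limits how often this can happen. And the top singular vectors of a matrix of activations can be chosen non-negative, so the remaining layers act on its rank-one part as multiplication by a scalar. Related low-rank effects were found by \citet{golowich2018}, \citet{timor2023} and \citet{jacot2023}.

This is the opposite of what independence between paths would suggest. At low loss the paths are strongly aligned, and the deep layers only transmit one scalar feature. If there is a spin glass in the network, we should therefore look for it in the first layer, and its covariance should not depend on $L$.

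\subsection{Contributions}

We answer the question of \citet{choromanska2015b} positively, at the level of free energies and ground states. We keep isotropic inputs, random labels and the spherical constraint. We drop both independence assumptions, as well as redundancy and uniformity.

Theorem \ref{thm:ground} shows that the ground state energy of the network converges, uniformly over all depths and widths, to that of a mixed spherical model which we call the arc-cosine spin glass. Under a restriction on the depth or on the sample size, it also describes the minimizers: every layer after the first is almost rank one, and the first layer consists of near ground states of a single neuron.

Theorem \ref{thm:free} computes the free energy of any fixed architecture at every temperature. It is that of $n_1$ copies of the arc-cosine spin glass, one for each first layer neuron, which interact only through the norm constraint.

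Finally, the correct model changes the predictions. The arc-cosine spin glass has full replica symmetry breaking, whereas the pure $L$-spin model has one step. Theorem \ref{thm:alg} shows that, with polynomially many samples, the actual network has no algorithmic threshold short of its ground state.

\section{Loss on the Sphere}

The inputs $x_1,\dots,x_N$ are independent and uniform on $\Sd$, and form the columns of a $d\times N$ matrix $X$. The label vector $y$ is uniform on $\{\pm1\}^N$ and independent of $X$. A network has depth $L\ge2$, widths $n_0=d,n_1,\dots,n_L=1$ and parameters $\theta=(W_1,\dots,W_L)$. With $\sigma(t)=\max\{t,0\}$ applied entrywise,
\[
Z_0^\sigma=X,\qquad Z_\ell=W_\ell Z^\sigma_{\ell-1},\qquad Z_\ell^\sigma=\sigma(Z_\ell),\qquad Y_\theta=Z_L\in\R^{1\times N}.
\]
The parameters lie on the sphere $\Theta=\{\theta:\sum_\ell\|W_\ell\|_F^2=L\}$. There $\prod_\ell\|W_\ell\|_F\le1$ by the AM--GM inequality, so all outputs lie in $[-1,1]$. The hinge loss and the absolute loss are therefore both exactly equal to
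\[
\mathcal L(\theta)=1-\frac{\cH(\theta)}{\sqrt N},\qquad\text{where}\qquad\cH(\theta)=\frac{Y_\theta\,y}{\sqrt N}.
\]
We call $\cH$ the energy, so that ground states are maximizers of $\cH$. Other radii only multiply $\cH$ by a constant. All limits are taken in the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad N/d\to\infty,\qquad\log N=o(d).
\end{equation}
The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

The variance of $\cH(\theta)$ vanishes whenever a layer is zero, while a spherical spin glass has constant variance. The two cannot be equal as random functions on $\Theta$, which is why we compare their free energies and ground states.

\subsection{The Arc-Cosine Spin Glass}

Expand $\sigma=\sum_{p\ge0}\gamma_p\He_p$ in the Hermite polynomials, normalized to be orthonormal for the standard Gaussian. The associated kernel \citep{cho2009} is
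\[
\xi(q)=\sum_{p\ge0}\gamma_p^2q^p=\frac{\sqrt{1-q^2}+(\pi-\arccos q)q}{2\pi},
\]
with derivatives $\xi'(q)=(\pi-\arccos q)/(2\pi)$ and $\xi''(q)=1/(2\pi\sqrt{1-q^2})$.

\begin{definition}
The \textbf{arc-cosine spin glass} is the Gaussian field
\[
H(w)=\frac1{\sqrt d}\sum_{p\ge0}\gamma_p\langle J_p,w^{\otimes p}\rangle,\qquad w\in\Sd,
\]
where the tensors $J_p$ have independent standard Gaussian entries. Its covariance is $\xi(w^\top w')/d$.
\end{definition}

Its free energy is given by the Crisanti--Sommers formula
\begin{equation}\label{eq:CS}
F(\beta)=\inf_\zeta\frac12\left[\beta^2\int_0^1\xi'(q)\zeta(q)\,dq+\int_0^{\hat q}\frac{dq}{\int_q^1\zeta(s)\,ds}+\log(1-\hat q)\right],
\end{equation}
where $\zeta$ ranges over distribution functions on $[0,1]$ with $\zeta(\hat q)=1$ for some $\hat q<1$. The function $(\xi'')^{-1/2}$ is concave, which is the criterion of \citet{chensen2017} for full replica symmetry breaking, and this leads to a closed form for the ground state energy.

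\begin{proposition}\label{prop:glass}
Let $q_0\approx0.9417$ be the unique solution of $q\xi''(q)=\xi'(q)$ in $(0,1)$, and let $dw$ be the uniform probability measure on $\Sd$. Then $\frac1d\E\log\int e^{\beta dH(w)}dw\to F(\beta)$ for all $\beta>0$, and
\[
\E\max_wH(w)\to E_\star:=q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''(q)}\,dq\approx0.7009.
\]
\end{proposition}

\subsection{The Energy of One Neuron}

Define
\[
h(w)=\frac1{\sqrt N}\sum_{i=1}^Ny_i\sigma(w^\top x_i),\qquad S=\max_{w\in\Sd}|h(w)|.
\]
Every architecture contains the single path networks with $W_1=e_1w^\top$, $W_L=\pm e_1^\top$, and $W_\ell=e_1e_1^\top$ in between. They lie in $\Theta$ and have energy $\pm h(w)$. The field $h$ is not Gaussian, but it has exactly the covariance of $H$, and this is enough when $N\gg d$.

\begin{proposition}\label{prop:neuron}
In the regime \eqref{eq:regime}, $F_d(\beta):=\frac1d\E\log\int e^{\beta dh(w)}dw$ converges to $F(\beta)$ locally uniformly in $\beta\in\R$, and $S\to E_\star$ in probability.
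\end{proposition}

The proof uses Lindeberg's method, a standard route to universality in spin glasses \citep{chatterjee2005a}. The limit $N/d\to\infty$ plays the role of the large degree limit for sparse graphs \citep{dembo2017}.

\section{Ground States and Free Energy of Deep Networks}

Our main results say that a deep network reduces to its first layer. We write the rows of $W_1$ as $r_jw_j^\top$ with $r_j\ge0$ and $w_j\in\Sd$, and we write $s_i(A)$ for the $i$-th largest singular value of $A$.

\begin{theorem}[Ground states]\label{thm:ground}
In the regime \eqref{eq:regime}, with probability tending to one, the following hold simultaneously for all depths and widths.

(a) $S\le\max_\Theta\cH\le S+C\sqrt{(\log N)/d}$. In particular, uniformly in the architecture,
\[
\min_{\theta\in\Theta}\mathcal L(\theta)=1-\frac{E_\star+o(1)}{\sqrt N}.
\]

(b) If $L\le\frac13\log_2d$ or $N\le d^{1.01}$, then every $\theta\in\Theta$ with $\cH(\theta)\ge\max_\Theta\cH-d^{-1/2}$ satisfies
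\[
\sum_{\ell=2}^L\frac{\sum_{i\ge2}s_i^2(W_\ell)}{\sum_{i\ge1}s_i^2(W_\ell)}\le d^{-1/7}
\qquad\text{and}\qquad
\sum_{j=1}^{n_1}\frac{r_j^2}{\|r\|^2}\big(S-|h(w_j)|\big)\le d^{-1/7}.
\]
\end{theorem}

\begin{theorem}[Free energy]\label{thm:free}
Fix $\beta>0$, the depth $L$ and the hidden widths, and let $k=n_1$. Let $d\theta$ be the uniform probability measure on $\Theta$. In the regime \eqref{eq:regime}, we have the convergence in probability
\[
\frac1d\log\int_\Theta e^{\beta d\cH(\theta)}d\theta\ \longrightarrow\
\max_{\substack{r,v\in\R^k_+\\ \|r\|^2\le L,\ \|v\|=1}}\ \sum_{j=1}^k\left[F\big(\beta\rho(r)r_jv_j\big)+\frac12\log\frac{kr_j^2}L\right],
\]
where $\rho(r)=\left(\frac{L-\|r\|^2}{L-1}\right)^{(L-1)/2}$.
\end{theorem}

The $j$-th neuron thus contributes the free energy of an arc-cosine spin glass at inverse temperature $\beta\rho(r)r_jv_j$, plus the entropy of a sphere of radius $r_j$. The depth enters only through the norm budget, and the widths $n_2,\dots,n_{L-1}$ do not enter at all.

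We now state the intermediate results behind these theorems. None of them uses the distribution of the inputs. Complete proofs are in Appendix \ref{app}.

\subsection{One More Layer Gains Almost Nothing}

Let $\tau=\|X\|_\op/\sqrt N$, which is of order $d^{-1/2}$ for our inputs. Let $\cE_\ell=\|Z_\ell^\sigma y\|/\sqrt N$ be the largest energy that a unit norm readout can extract from layer $\ell$.

\begin{proposition}\label{prop:layer}
Fix $X$. There are random variables $S=M_1\le M_2\le\cdots$, depending only on the data, such that every network with all $\|W_\ell\|_F\le1$ satisfies
\[
\cE_\ell\le M_\ell\quad(1\le\ell<L),\qquad
\cE_\ell\le\tfrac12\|W_\ell\|_\op\,\cE_{\ell-1}+\tfrac12M_\ell\quad(2\le\ell<L).
\]
With probability at least $1-2/d$ over the labels, $M_\ell\le S+C\tau\sqrt{\ell+\log d}$ for all $\ell$.
\end{proposition}

The bound on $M_\ell$ comes from the peeling argument of \citet{neyshabur2015}, in the exponential form of \citet{golowich2018}. We stop it at the first layer, so that the leading constant is preserved. The second inequality holds for each individual network. It lets us pass near-optimality from a layer to the one before it, at the cost of a factor two.

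At positive temperature there is an exact counterpart. Write $\theta=(\omega,w_1,\dots,w_k)$ with $\omega=(r,W_2,\dots,W_L)$, and let
\[
\Psi(\omega)=\frac1d\log\int e^{\beta d\cH(\theta)}\,dw_1\cdots dw_k.
\]

\begin{proposition}\label{prop:soft}
For all $d,N$ and all $r\in\R_+^k$ with $\|r\|^2\le L$,
\[
\max_{W_2,\dots,W_L}\E\Psi(\omega)=\max_{v\in\R^k_+,\,\|v\|=1}\sum_{j=1}^kF_d\big(\beta\rho(r)r_jv_j\big),
\]
where the first maximum is subject to $\|\omega\|^2=L$. It is attained by matrices of rank at most one.
\end{proposition}

\subsection{Sketch of proof}

Theorem \ref{thm:free} follows from Proposition \ref{prop:soft} and Laplace's method in the finite-dimensional variable $\omega$.

For Theorem \ref{thm:ground}, Proposition \ref{prop:layer} alone is not enough. Its error is of order one after $d$ layers, and its factors of two become too large after about $\log d$ layers. We remove the remaining layers using the rank-one mechanism of \citet{bantzis2025}. Their bound decays as a power of $\ell$, and on our data it only becomes informative beyond layer $N$. We run the Perron--Frobenius step at every layer, so that the small quantities controlled by the telescoping sum multiply.

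\begin{proposition}\label{prop:collapse}
Suppose that all $\|W_\ell\|_F=1$ and $\|Y_\theta\|\ge e^{-\Lambda}\|X\|_\op>0$. For every $1\le m\le L-2$ there are a unit vector $u$ and a scalar $a$ with $|a|\le\prod_{\ell=m+2}^L\|W_\ell\|_\op$ such that
\[
\|Y_\theta-a\,u^\top Z^\sigma_{m+1}\|\le\|X\|_\op\left(\frac{4\Lambda}m\right)^{m/2}.
\]
\end{proposition}

A network with energy of order one has $\Lambda=O(\log(N/d))$. Whatever its depth, it is therefore close to a linear readout from a layer of logarithmic depth. We apply Proposition \ref{prop:layer} up to that layer. Its first inequality gives part (a), and iterating its second inequality down to the first layer gives part (b).

\section{The ground state is not hidden behind a threshold}

In the pure $L$-spin model with $L\ge3$, the threshold energy falls strictly short of the ground state energy \citep{auffinger2013}. For even $L$, a broad class of algorithms provably cannot pass it \citep{huang2022}. For networks, maximizing $h$ is NP-hard on worst-case data \citep{bach2017}. Should we expect a gap between the efficiently reachable loss and the minimal loss on random data?

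Spherical models with full replica symmetry breaking have no such gap \citep{subag2021,sellke2024}. With enough samples, this property passes to the network.

\begin{theorem}\label{thm:alg}
For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a randomized algorithm with the following property. Given $(X,y)$, it uses $\mathrm{poly}(N)$ arithmetic operations and returns $w\in\Sd$. In the regime \eqref{eq:regime} with $N\ge d^{C_\varepsilon}$, for all large $d$, with probability at least $1-\varepsilon$,
\[
h(w)\ge\max_\Theta\cH-\varepsilon\qquad\text{for every architecture.}
\]
\end{theorem}

The single path network built from $w$ is then within $\varepsilon$ of the ground state energy. The algorithm computes the low degree Hermite moments of the data and adds a little noise. The resulting polynomial is close in total variation to a truncation of $H$, and it is maximized by the message passing algorithm of \citet{sellke2024}.

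\section{Discussion: Spin Glass Models of Deep Networks}

The spin glass description of deep ReLU networks survives without the independence assumptions, but with a different Hamiltonian. The spins are the first layer weights, and the interactions of high degree come from the Hermite expansion of the ReLU rather than from the product of $L$ layers. The following questions remain open.

\textbf{(1) Critical points.} We do not count critical points, and we do not show that gradient descent approaches $E_\star$. Since $\xi''(1)=\infty$, the field $H$ is not twice differentiable, so the Kac--Rice computation used for pure models does not apply directly.

\textbf{(2) Wide networks at positive temperature.} Theorem \ref{thm:ground} allows any widths, but Theorem \ref{thm:free} fixes them. When the upper layers have as many weights as the first, their entropy should contribute a new term.

\textbf{(3) Minimizers.} We expect the restriction on $L$ or $N$ in Theorem \ref{thm:ground}(b) to be unnecessary. It comes from the factor two in Proposition \ref{prop:layer}.

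\textbf{(4) Structured labels.} Randomness of the labels is essential. \citet{bantzis2025} give eight labelled points on which a depth three network beats every single neuron. It would be interesting to know how much signal is needed before depth changes the energy.

\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Standard Tools}

We write $\E_y$ for the expectation over the labels alone, and use four standard facts.

\begin{itemize}
\item[(T1)] \emph{Contraction} \citep[Theorem 4.12 and (4.20)]{lt1991}. If $T\subset\R^N$ is bounded, $G$ is convex and increasing, and the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, then
\[
\E_yG\Big(\sup_{t\in T}\sum_iy_i\phi_i(t_i)\Big)\le\E_yG\Big(\sup_{t\in T}\sum_iy_it_i\Big).
\]
\item[(T2)] \emph{Concentration} \citep{ledoux2001}. If $f$ is convex and $\tau$-Lipschitz on $\R^N$, then $\log\E_ye^{\lambda(f(y)-\E_yf)}\le C\lambda^2\tau^2$ for all $\lambda\in\R$. If $f(X)$ is $1$-Lipschitz for the Frobenius norm, then $\log\E e^{\lambda(f-\E f)}\le C\lambda^2/d$, by the log-Sobolev inequality on a product of spheres.
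\item[(T3)] \emph{Operator norm} \citep{vershynin2018}. For $N\ge d$ we have $\tau\le C/\sqrt d$, both in expectation and with probability tending to one.
\item[(T4)] \emph{Chaining} \citep{vershynin2018}. For $\delta\le1$, the sphere has a $\delta$-net with at most $(3/\delta)^d$ points. If a centered field $f$ has increments of sub-Gaussian norm at most $C\|w-w'\|/\sqrt d$, then $\E\sup_{\|w-w'\|\le\delta}|f(w)-f(w')|\le C\delta\sqrt{\log(3/\delta)}$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Let $N\ge d$. Suppose that each of $f_1,\dots,f_n$ is either the maximum of $\cH$ over a fixed subset of $\Theta$, or equals $\frac1{\beta d}\log\int e^{\beta d\cH}d\mu$ for a fixed probability measure $\mu$ on $\Theta$ and some $\beta>0$. Then $\E\max_j|f_j-\E f_j|\le C\sqrt{\log(2n)/d}$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta$ we have $\|Y_\theta\|\le\|X\|_\op\prod_\ell\|W_\ell\|_F\le\|X\|_\op$, and $X\mapsto Y_\theta$ is $1$-Lipschitz. So $\cH(\theta)$ is linear and $\tau$-Lipschitz in $y$, and $1$-Lipschitz in $X$ when $y\in\{\pm1\}^N$. Each $f_j$ is then convex in $y$ and has the same Lipschitz constants. By (T2) and the sub-Gaussian maximal inequality,
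\[
\E_y\max_j|f_j-\E_yf_j|\le C\tau\sqrt{\log2n},\qquad\E\max_j|\E_yf_j-\E f_j|\le C\sqrt{\log(2n)/d}.
\]
We conclude with (T3).
\end{proof}

\subsection{The Arc-Cosine Spin Glass}\label{app:glass}

The coefficients $\gamma_p$ decay only polynomially, so we truncate before applying known results. Let $H_K$ and $\xi_K$ keep only the terms $1\le p\le K$ of $H$ and $\xi$. Since $\xi'(1)=1/2$ is finite, $\epsilon_K^2:=\sum_{p>K}p\gamma_p^2\to0$.

Let $f$ be a centered Gaussian field with covariance $\frac1d\sum_pb_p^2(w^\top w')^p$. From $1-q^p\le p(1-q)$, its increments have variance at most $\frac1d\|w-w'\|^2\sum_ppb_p^2$. The Sudakov--Fernique comparison with a linear field gives $\E\max f\le(\sum_ppb_p^2)^{1/2}$. Using $\|f\|_\infty\le\max f-\min f+|f(e_1)|$, we find that the series defining $H$ converges in expected sup norm, and
\begin{equation}\label{eq:trunc}
\E\|H-H_K\|_\infty\le2\epsilon_K+d^{-1/2},\qquad\E\|H_K\|_\infty\le3.
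\end{equation}

As a function of $\sqrt d\,w$, the field $dH_K$ is a finite mixed spherical model with independent $\mathcal N(0,1/4)$ external fields. By rotation invariance and $\|J_1\|/\sqrt d\to1$, its limiting free energy and ground state energy are those of the model with constant external field $1/2$. We use three known results about this model.

\begin{itemize}
\item[(S1)] The expected free energy converges to \eqref{eq:CS} with $\xi_K'$ in place of $\xi'$ (\citealp{talagrand2006}; see \citealp[(6)--(7)]{chensen2017}).
\item[(S2)] $\E\max H_K$ converges to
\[
E_K=\inf_\phi\frac12\left[\frac{\phi(0)}4+\int_0^1\xi_K''(q)\phi(q)\,dq+\int_0^1\frac{dq}{\phi(q)}\right],
\]
where $\phi$ ranges over positive, continuous, non-increasing, concave functions on $[0,1]$. This is Theorem 1 of \citet{chensen2017}, whose parameters are $\phi(0)$ and $-\phi'$.
\item[(S3)] Suppose $\xi_K'(1)<\xi_K''(1)$. Let $q_K\in(0,1)$ solve $q\xi_K''(q)=\xi_K'(q)$, and set
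\[
A_K=q_K\sqrt{\xi_K''(q_K)}+\int_{q_K}^1\sqrt{\xi_K''(q)}\,dq.
\]
For each $\delta>0$, a polynomial time algorithm, given the polynomial $H_K$, finds $w\in\Sd$ with $H_K(w)\ge A_K-\delta$ with probability tending to one. In particular $E_K\ge A_K$ \citep[Theorems 5 and 6]{sellke2024}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:glass}]
The free energy statement follows from (S1), \eqref{eq:trunc} and $\sup_{[0,1]}|\xi'-\xi_K'|=\epsilon_K^2$.

By \eqref{eq:trunc}, it remains to show $E_K\to E_\star$. The function $q\xi''-\xi'$ increases strictly from $-1/4$ to $+\infty$ on $[0,1)$, so $q_0$ is well defined. We have $\xi_K''(1)\to\infty$, so (S3) applies for large $K$. Since $q\xi_K''-\xi_K'$ converges locally uniformly on $[0,1)$, we get $q_K\to q_0$. By dominated convergence $A_K\to E_\star$, and hence $\liminf E_K\ge E_\star$.

For the other direction, take $\phi(q)=\xi''(\max\{q,q_0\})^{-1/2}+\delta$ in (S2). The first term is the minimum of a constant and the decreasing concave function $\sqrt{2\pi}(1-q^2)^{1/4}$, so $\phi$ is admissible. Use $\xi_K''\le\xi''$ and $\frac14+\int_0^{q_0}\xi''=\xi'(q_0)$, and let $\delta\to0$:
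\[
E_K\le\frac12\left[\frac{\xi'(q_0)}{\sqrt{\xi''(q_0)}}+q_0\sqrt{\xi''(q_0)}\right]+\int_{q_0}^1\sqrt{\xi''(q)}\,dq=E_\star.\qedhere
\]
\end{proof}

\subsection{The Energy of One Neuron}

\begin{proof}[Proof of Proposition \ref{prop:neuron}]
A standard Gaussian vector is a uniform unit vector times an independent radius of second moment $d$. By homogeneity, $\E\,\sigma(w^\top x_i)\sigma(w'^\top x_i)=\xi(w^\top w')/d$.

Let $\mu$ be any probability measure on $\Sd$, and let $\beta>0$ satisfy $\nu:=\beta\sqrt{d/N}\le1$. With independent copies $H^{(i)}$ of $H$, set
\[
U_i(w)=\frac{\beta d}{\sqrt N}\,y_i\sigma(w^\top x_i),\qquad V_i(w)=\frac{\beta d}{\sqrt N}\,H^{(i)}(w).
\]
Then $\sum_iU_i=\beta dh$, and $\sum_iV_i$ has the law of $\beta dH$. The fields $U_i$ and $V_i$ are centered, have the same covariance, and have sub-Gaussian norm at most $C\nu$ at each point.

We replace $U_i$ by $V_i$ one index at a time in $\E\log\int e^{\sum_iU_i}d\mu$. At step $i$, let $\langle\cdot\rangle$ be the Gibbs average defined by the other $N-1$ fields, which is independent of $U_i$ and $V_i$. For $U\in\{U_i,V_i\}$ let $\varphi(s)=\log\langle e^{sU}\rangle$. The expectations of $\varphi'(0)=\langle U\rangle$ and $\varphi''(0)=\langle U^2\rangle-\langle U\rangle^2$ are the same for both choices. The third derivative is a centered third moment, so for $s\in[0,1]$,
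\begin{equation}\label{eq:third}
|\varphi'''(s)|\le8\,\frac{\langle|U|^3e^{sU}\rangle}{\langle e^{sU}\rangle}\le8\,\langle|U|^3e^{|U|}\rangle\langle e^{|U|}\rangle,
\end{equation}
where the last step is Jensen's inequality. By Fubini and Cauchy--Schwarz, the right side has expectation at most $C\nu^3$. Taylor's formula and summation over $i$ give
\begin{equation}\label{eq:lindeberg}
\left|\frac1d\E\log\int e^{\beta dh}d\mu-\frac1d\E\log\int e^{\beta dH}d\mu\right|\le\frac{CN\nu^3}d=C\beta^3\sqrt{\frac dN}.
\end{equation}
With $\mu$ uniform, Proposition \ref{prop:glass} gives $F_d(\beta)\to F(\beta)$. The functions $F_d$ are even and convex, so the convergence is locally uniform on $\R$.

Now let $\mu$ be uniform on a $\delta$-net as in (T4). For any $f$, the quantity $\frac1{\beta d}\log\int e^{\beta df}d\mu$ is within $\log(3/\delta)/\beta$ of the maximum of $f$ on the net. Both $H$ and $h$ satisfy the increment condition of (T4), the latter because $\sigma$ is $1$-Lipschitz. Thus \eqref{eq:lindeberg} implies
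\[
|\E\max h-\E\max H|\le C\beta^2\sqrt{d/N}+\frac{2\log(3/\delta)}\beta+C\delta\sqrt{\log(3/\delta)}.
\]
Letting $d\to\infty$, then $\beta\to\infty$, then $\delta\to0$, we get $\E\max h\to E_\star$. Lemma \ref{lem:conc}, applied to the single path networks, gives $\max h\to E_\star$ in probability. The same holds for $-h$, which has the same law, and so $S\to E_\star$.
\end{proof}

\subsection{Ground States}

\subsubsection{Control of the First Layers}

Suppose $\|W_\ell\|_F\le1$, and write the rows of $W_\ell$ as $\lambda_ju_j^\top$ with $\lambda_j\ge0$ and $\|u_j\|=1$. For $\|v\|\le1$, homogeneity and Cauchy--Schwarz give
\begin{equation}\label{eq:rows}
v^\top Z^\sigma_\ell=\sum_jv_j\lambda_j\,\sigma(u_j^\top Z^\sigma_{\ell-1}),\qquad\sum_j|v_j|\lambda_j\le1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:layer}]
With $|t|$ the entrywise absolute value, define symmetric convex subsets of $\R^N$ by
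\[
B_1=\mathrm{conv}\{\pm\sigma(w^\top X):w\in\Sd\},\qquad
B_{\ell+1}=\mathrm{conv}\{t,\ |t|,\ -|t|:t\in B_\ell\},
\]
and let $M_\ell=\sup_{t\in B_\ell}\langle t,y\rangle/\sqrt N$. Then $S=M_1\le M_2\le\cdots$.

Since $\sigma(t)=\frac12(t+|t|)$, we have $\sigma(B_\ell)\subset B_{\ell+1}$. By \eqref{eq:rows} and induction, $v^\top Z_\ell^\sigma\in B_\ell$ whenever $\|v\|\le1$, so $\cE_\ell\le M_\ell$. For $\ell\ge2$, the $j$-th row of $|Z_\ell|$ is $\lambda_j|u_j^\top Z^\sigma_{\ell-1}|\in\lambda_jB_\ell$. As $\sum_j\lambda_j^2\le1$, this gives $\big\||Z_\ell|y\big\|\le\sqrt NM_\ell$. The second inequality now follows from
\[
Z_\ell^\sigma y=\tfrac12W_\ell Z^\sigma_{\ell-1}y+\tfrac12|Z_\ell|y.
\]

The sets $B_\ell$ do not depend on $y$. The variable $M_{\ell+1}$ is the largest of three suprema over $B_\ell$, and (T1) applies to each of them. For $\lambda>0$ we get $\E_ye^{\lambda M_{\ell+1}}\le3\,\E_ye^{\lambda M_\ell}$. Since $S$ is convex and $\tau$-Lipschitz in $y$, (T2) and Chernoff's bound give
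\[
\mathbb P_y(M_\ell\ge\E_yS+s\tau)\le3^{\ell-1}e^{-cs^2},\qquad\mathbb P_y(S\le\E_yS-s\tau)\le e^{-cs^2}.
\]
Take $s=C\sqrt{\ell+\log d}$ in the first bound and $s=C\sqrt{\log d}$ in the second, and sum over $\ell$.
\end{proof}

\subsubsection{Collapse of the Remaining Layers}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
For $1\le\ell<L$ the matrix $Z_\ell^\sigma$ is non-negative. By the Perron--Frobenius theorem it has a top left singular vector $u_\ell\ge0$. Write
\[
Z_\ell^\sigma=u_\ell t_\ell+R_\ell,\qquad t_\ell=u_\ell^\top Z_\ell^\sigma\ge0.
\]
Then $u_\ell^\top R_\ell=0$, $R_\ell t_\ell^\top=0$ and $\|R_\ell\|_\op^2=s_2^2(Z_\ell^\sigma)\le\frac12\|Z_\ell^\sigma\|_F^2$. For $\ell\le m$, let $b_\ell=\|W_{\ell+1}(I-u_\ell u_\ell^\top)\|_F$, so that
\[
\|W_{\ell+1}u_\ell\|^2=1-b_\ell^2,\qquad\|W_{\ell+1}R_\ell\|_F\le b_\ell\|R_\ell\|_\op.
\]

A large $b_\ell$ shrinks the signal. Indeed, since $R_\ell t_\ell^\top=0$,
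\[
\|Z_{\ell+1}^\sigma\|_F^2\le\|W_{\ell+1}Z_\ell^\sigma\|_F^2\le(1-b_\ell^2)\|t_\ell\|^2+b_\ell^2\|R_\ell\|_\op^2\le\left(1-\frac{b_\ell^2}2\right)\|Z_\ell^\sigma\|_F^2.
\]
Multiply these inequalities, and use $\|Z_1^\sigma\|_F\le\|X\|_\op$ and $\|Y_\theta\|\le\|Z^\sigma_{m+1}\|_F$. We obtain $e^{-2\Lambda}\le\exp(-\frac12\sum_{\ell\le m}b_\ell^2)$, that is, $\sum_{\ell\le m}b_\ell^2\le4\Lambda$.

A small $b_\ell$ shrinks the residual. Since $t_\ell\ge0$, the matrix $\sigma(W_{\ell+1}u_\ell t_\ell)=\sigma(W_{\ell+1}u_\ell)t_\ell$ has rank at most one. The Eckart--Young theorem gives
\[
\|R_{\ell+1}\|_F\le\|\sigma(W_{\ell+1}Z_\ell^\sigma)-\sigma(W_{\ell+1}u_\ell t_\ell)\|_F\le\|W_{\ell+1}R_\ell\|_F\le b_\ell\|R_\ell\|_F.
\]
By the AM--GM inequality,
\[
\|R_{m+1}\|_F\le\|X\|_\op\prod_{\ell\le m}b_\ell\le\|X\|_\op(4\Lambda/m)^{m/2}.
\]

Finally, the layers $m+2,\dots,L$ compute a positively homogeneous function $g$ of each column of $Z^\sigma_{m+1}$, with Lipschitz constant at most $\prod_{\ell\ge m+2}\|W_\ell\|_\op\le1$. It maps $u_{m+1}t_{m+1}$ to $g(u_{m+1})t_{m+1}$. The claim follows with $u=u_{m+1}$ and $a=g(u)$.
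\end{proof}

\subsubsection{All Depths}

\begin{proof}[Proof of Theorem \ref{thm:ground}]
By (T3) and Propositions \ref{prop:neuron} and \ref{prop:layer}, with probability tending to one,
\[
\|X\|_\op\le C\sqrt{N/d},\qquad S\ge\tfrac12,\qquad M_\ell\le S+C\sqrt{(\ell+\log d)/d}\quad\text{for all }\ell.
\]
This event does not involve the architecture, and the rest of the proof is deterministic.

The single path networks give $\max\cH\ge S$, so we only need to consider $\theta$ with $\cH(\theta)\ge\frac14$. Rescaling each layer to unit Frobenius norm keeps $\theta$ in $\Theta$ and divides $\cH(\theta)$ by $\prod_\ell\|W_\ell\|_F\le1$. It does not change the two sums in (b). We may therefore assume that all $\|W_\ell\|_F=1$.

Since $\|Y_\theta\|\ge\cH(\theta)\ge\frac14$, Proposition \ref{prop:collapse} applies with $\Lambda=\log(4\|X\|_\op)$. Let $\Pi_\ell=\prod_{j=\ell+1}^L\|W_j\|_\op\le1$. Call an integer $m$ admissible if $m=L-2$ or $64\Lambda\le m<L-2$. For admissible $m$,
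\begin{equation}\label{eq:cut}
\cH(\theta)\le\Pi_{m+1}\cE_{m+1}+\eta_m,\qquad
\eta_m=\begin{cases}0&\text{if }m=L-2,\\ \|X\|_\op4^{-m}&\text{otherwise.}\end{cases}
\end{equation}
The first case is Cauchy--Schwarz, and the second is Proposition \ref{prop:collapse} together with $\|y\|=\sqrt N$.

(a) Since $\|X\|_\op\le\sqrt N$, the choice $m=\min\{L-2,\lceil64\log(4N)\rceil\}$ is admissible and has $\eta_m\le1/N$. Hence
\[
\cH(\theta)\le M_{m+1}+1/N\le S+C\sqrt{(\log N)/d}.
\]
The formula for the minimal loss follows from Proposition \ref{prop:neuron}.

(b) Take $m=\min\{L-2,\lfloor\frac13\log_2d\rfloor\}$. If $m<L-2$, the hypothesis forces $N\le d^{1.01}$. In that case $64\Lambda\le0.32\log d+C\le m$ for large $d$, and $2^m\eta_m\le Cd^{0.005-1/3}$. So in all cases $m$ is admissible and $2^m\eta_m\le Cd^{-0.3}$.

Let $\Delta_\ell=M_{m+1}-\Pi_\ell\cE_\ell$. For $2\le\ell\le m+1$, Proposition \ref{prop:layer} gives
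\[
\Pi_\ell\cE_\ell\le\tfrac12\Pi_{\ell-1}\cE_{\ell-1}+\tfrac12M_{m+1},
\]
which reads $\Delta_{\ell-1}\le2\Delta_\ell$. Using \eqref{eq:cut} and $\cH(\theta)\ge S-d^{-1/2}$, we obtain
\[
D:=S-\Pi_1\cE_1\le\Delta_1\le2^m\big(M_{m+1}-\cH(\theta)+\eta_m\big)\le Cd^{-1/6}\sqrt{\log d}.
\]
Since $\cE_1\le S$ and $S\ge\frac12$, we have $\Pi_1\ge1-2D$. For large $d$ this gives
\[
\sum_{\ell\ge2}\big(1-\|W_\ell\|_\op^2\big)\le-2\log\Pi_1\le8D.
\]
We also have $\cE_1\ge S-D$, where $\cE_1^2=\sum_jr_j^2h(w_j)^2$ and $\|r\|=1$. Therefore
\[
\sum_jr_j^2\big(S-|h(w_j)|\big)\le\frac{S^2-\cE_1^2}S\le2D.
\]
Both bounds are at most $d^{-1/7}$ for large $d$.
\end{proof}

\subsection{Free Energy}

\begin{proof}[Proof of Proposition \ref{prop:soft}]
Write $\mathbf w=(w_1,\dots,w_k)$. For a bounded function $t=t(X,\mathbf w)$ with values in $\R^N$, define
\[
\cF(t)=\frac1d\,\E\log\int\exp\left(\frac d{\sqrt N}\langle t,y\rangle\right)d\mathbf w.
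\]
This functional is convex and even, and $\cF(0)=0$.

We claim that $\cF(\sigma(t))\le\cF(t)$. This is a version for random signs of the soft-max comparison behind the Sudakov--Fernique inequality \citep{chatterjee2005b}. It suffices to apply $\sigma$ to one coordinate $i$ at a time. Condition on $X$ and on the other labels, let $\langle\cdot\rangle$ be the Gibbs average defined by the other coordinates, and set $z=dt_i/\sqrt N$. Up to a term that does not involve $t_i$, the average over $y_i$ of the logarithm is
\[
\tfrac12\log\big(\langle e^z\rangle\langle e^{-z}\rangle\big)=\tfrac12\log\big\langle\cosh\big(z(\mathbf w)-z(\mathbf w')\big)\big\rangle,
\]
where $\mathbf w,\mathbf w'$ are independent Gibbs samples. Replacing $z$ by $\sigma(z)$ does not increase $|z(\mathbf w)-z(\mathbf w')|$, which proves the claim.

By the AM--GM inequality, $\prod_{\ell\ge2}\|W_\ell\|_F\le\rho(r)$. So $\beta Y_\theta$ is the output of a rescaled network, whose first layer is $\beta\rho(r)W_1$ and whose other layers have Frobenius norm at most one. For this network let $\kappa_\ell=\sup_{\|v\|\le1}\cF(v^\top Z_\ell^\sigma)\ge0$. By \eqref{eq:rows} and the properties of $\cF$, for $\ell\ge2$ and $\|v\|\le1$,
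\[
\cF(v^\top Z_\ell^\sigma)\le\sum_j|v_j|\lambda_j\,\cF\big(\sigma(u_j^\top Z^\sigma_{\ell-1})\big)\le\kappa_{\ell-1}.
\]
Hence $\E\Psi(\omega)=\cF(\beta Y_\theta)\le\kappa_{L-1}\le\kappa_1$. In the first layer the integral factorizes over the neurons:
\[
\cF(v^\top Z_1^\sigma)=\sum_jF_d\big(\beta\rho(r)r_jv_j\big).
\]
Since $F_d$ is even and convex, the supremum is attained at a unit vector $v\ge0$.

For equality we use a rank-one chain, as in the proof by \citet{bantzis2025} that the escape speed is monotone in depth. With $\lambda^2=(L-\|r\|^2)/(L-1)$, take $W_2=\lambda e_1v^\top$ and $W_\ell=\lambda e_1e_1^\top$ for $\ell>2$. All preactivations after the first layer are non-negative, so $Y_\theta=\rho(r)v^\top\sigma(W_1X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Constants may now depend on $\beta$, $L$ and the hidden widths. The variable $\omega$ lies in the part $\Omega$ of the sphere $\|\omega\|^2=L$ where $r\ge0$, and the dimension of $\Omega$ is fixed. Let $d\omega$ be its uniform probability measure, and let $I(r)=\frac12\sum_j\log(kr_j^2/L)$.

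For uniform $\theta$, the directions $w_j$ are uniform and independent of each other and of $\omega$. The density of $\omega$ is proportional to $\prod_jr_j^{d-1}$, hence to $e^{(d-1)I(r)}$. The free energy therefore equals
\begin{equation}\label{eq:laplace}
\frac1d\log\int_\Omega e^{d\Psi(\omega)+(d-1)I(r)}d\omega-\frac1d\log\int_\Omega e^{(d-1)I(r)}d\omega.
\end{equation}
The maximum of $I$ is zero, attained when all $r_j^2=L/k$, so the second term tends to zero.

Each output is $C$-Lipschitz in $\omega$, so $\Psi$ is $C\sqrt N$-Lipschitz. The set $\Omega$ has a $1/N$-net with at most $N^C$ points, and Lemma \ref{lem:conc} gives
\[
\E\sup_\Omega|\Psi-\E\Psi|\le C\sqrt{(\log N)/d}+C/\sqrt N\to0.
\]
We may thus replace $\Psi$ by $\E\Psi$ in \eqref{eq:laplace}.

Let $\Gamma(r)=\max_v\sum_jF(\beta\rho(r)r_jv_j)$, which is bounded and continuous. By Propositions \ref{prop:soft} and \ref{prop:neuron}, the maximum of $\E\Psi(\omega)$ at fixed $r$ is $\Gamma(r)+o(1)$, uniformly in $r$. The first term of \eqref{eq:laplace} is then at most
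\[
\max_r\big\{\Gamma+(1-\tfrac1d)I\big\}+o(1)=\max_r\{\Gamma+I\}+o(1).
\]
For the lower bound, let $r^*$ maximize $\Gamma+I$. Its coordinates are positive. Let $\omega^*$ maximize $\E\Psi$ at $r=r^*$. On the ball of radius $1/N$ around $\omega^*$ in $\Omega$, both $\E\Psi$ and $I$ vary by $o(1)$. This ball has measure at least $N^{-C}=e^{-o(d)}$, and restricting the integral to it gives the matching bound.
\end{proof}

\subsection{Reaching the Ground State Energy}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Fix a large integer $K$ and a small $\delta>0$. We choose $C_\varepsilon$ so large, in terms of $K$, that every error of the form $d^{O(K)}/\sqrt N$ below tends to zero. The algorithm multiplies each $x_i$ by an independent radius, to obtain standard Gaussian vectors $g_i$. For $\psi:\R\to\R$, let
\[
h^\psi(w)=\frac1{\sqrt{Nd}}\sum_iy_i\psi(w^\top g_i),
\]
and set $\sigma_K=\sum_{p=1}^K\gamma_p\He_p$.

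\emph{Step 1: $h$ is uniformly close to $h^{\sigma_K}$.} With $c_i=1-\|g_i\|/\sqrt d$, we have $h-h^\sigma=N^{-1/2}\sum_iy_ic_i\sigma(w^\top x_i)$. Apply (T1) to this field and to its negative, with $w$ ranging over the unit ball. This gives
\[
\E\|h-h^\sigma\|_\infty\le\frac2{\sqrt N}\,\E\Big\|\sum_iy_ic_ix_i\Big\|\le2(\E c_1^2)^{1/2}\to0.
\]
Now let $\psi=\sigma-\sigma_K$. The field $h^\psi$ has the covariance of $H-H_K$. The function $w\mapsto\psi(w^\top g_i)$ has sup norm and Lipschitz constant at most $C_K(1+\|g_i\|)^K$. Restricting to a $1/N$-net $T$ therefore changes $\E\|h^\psi\|_\infty$ by at most $d^{O(K)}/\sqrt N$.

Repeat the replacement argument leading to \eqref{eq:lindeberg} for the fields $\pm h^\psi$ and $\pm(H-H_K)$, with $\mu$ uniform on $T\times\{\pm\}$ and $\beta=d$. The soft maximum is within $\log(6N)/d\to0$ of the maximum. In place of \eqref{eq:third} we use $|\varphi'''|\le8\|U\|_\infty^3$. By \eqref{eq:trunc} and Gaussian concentration, $\E\|H-H_K\|_\infty^3\le C$, so the total replacement error is $d^{O(K)}/\sqrt N$. Using \eqref{eq:trunc} again,
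\begin{equation}\label{eq:close}
\limsup\E\|h-h^{\sigma_K}\|_\infty\le2\epsilon_K.
\end{equation}

\emph{Step 2: a noisy version of $h^{\sigma_K}$ is close in law to $H_K$.} For a vector $z$ indexed by multi-indices $\mathbf n\in\mathbb N^d$ with $1\le|\mathbf n|\le K$, define the polynomial
\[
P_z(w)=\frac1{\sqrt d}\sum_{\mathbf n}\gamma_{|\mathbf n|}\binom{|\mathbf n|}{\mathbf n}^{1/2}z_{\mathbf n}w^{\mathbf n}.
\]
If $J$ is a standard Gaussian vector, then $P_J$ has the law of $H_K$. By the addition formula for Hermite polynomials, $h^{\sigma_K}=P_Q$ on the sphere, where
\[
Q_{\mathbf n}=\frac1{\sqrt N}\sum_{i=1}^Ny_i\prod_{j=1}^d\He_{\mathbf n_j}(g_{ij}).
\]
So $Q$ is a normalized sum of independent centered vectors with identity covariance, whose norms have third moment $d^{O(K)}$.

The algorithm draws an independent standard Gaussian vector $J'$ and forms $\hat Q=(Q+\delta J')/\sqrt{1+\delta^2}$. For any measurable set $B$, the function $z\mapsto\mathbb P(z+\delta J'\in B)$ has third derivative at most $C\delta^{-3}$ in every unit direction, as one sees by differentiating the Gaussian density. Replacing the summands of $Q$ by Gaussian vectors one at a time, we find that the total variation distance between $\hat Q$ and $J$ is at most $\delta^{-3}d^{O(K)}/\sqrt N\to0$.

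\emph{Step 3: optimization.} Run the algorithm of (S3) on $P_{\hat Q}$. By Step 2, with probability tending to one its output satisfies $P_{\hat Q}(w)\ge A_K-\delta>0$. Since $P_Q=\sqrt{1+\delta^2}\,P_{\hat Q}-\delta P_{J'}$, on this event
\[
h(w)\ge A_K-\delta-\Big(\delta\|P_{J'}\|_\infty+\|h-h^{\sigma_K}\|_\infty\Big).
\]
By \eqref{eq:trunc} and \eqref{eq:close}, the term in parentheses has expectation at most $3\delta+2\epsilon_K+o(1)$. We showed in Appendix \ref{app:glass} that $A_K\to E_\star$. For $K$ large and $\delta$ small in terms of $\varepsilon$, Markov's inequality gives $h(w)\ge E_\star-\varepsilon/2$ with probability at least $1-\varepsilon/2$, for all large $d$. By Theorem \ref{thm:ground}(a), with probability tending to one, $\max_\Theta\cH\le E_\star+\varepsilon/2$ for every architecture. Computing $\hat Q$ and running (S3) takes $Nd^{O(K)}$ operations, which is polynomial in $N$.
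\end{proof}

\end{document}
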